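# Min-Max Estimation with Bounded Data Uncertainties over All Nonlinear Predictors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Min-max estimation with bounded data uncertainties fits a linear model against the worst perturbation of the data matrix within a given spectral norm. This paper removes the linear model, for scalar outputs, squared error and bounded data. When the bound is imposed in mean square, which leaves the linear problem unchanged, the best of all measurable predictors is obtained exactly from a semidefinite program of polynomial size. Under the original hard bound, with $m$ samples and a fixed uncertainty level $\eta$ per sample, the same predictor is optimal up to $O(\sqrt{\log m/m})$.

If the covariance of the regressors has at most $r$ eigenvalues above $\eta^2$, an optimal predictor needs only $r$ linear features. Its worst-case risk can be approached within $O(m^{-\min(1/2,\,2/r)}\log^2m)$ from $m$ independent samples, with no smoothness assumption and no dependence on the dimension $n$. The exponent is best possible when $r\le n$ and $8r\eta^2\le1$. In that range, replacing the spectral norm by the Frobenius norm replaces $r$ by $n$ in the optimal exponent. An approximate recursive scheme with fixed memory is also derived.

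## I. INTRODUCTION

An estimator must often be designed from regressors that are themselves in error. When only a bound on the error is known, a natural design minimizes the largest residual that the bound permits. For linear models this problem was solved by Chandrasekaran, Golub, Gu and Sayed [1] and by El Ghaoui and Lebret [2]. The solution is a regularized least-squares estimate whose regularization parameter is fixed by the bound. Sayed, Garulli and Chandrasekaran [3] computed that parameter by a fixed-point iteration and derived an approximate recursive estimator.

In these works the bound determines the amount of regularization, but the model is prescribed. We ask whether the bound can determine the model as well. Is the min-max problem over *all* predictors computable, and does its solution say anything about data not yet seen?

The Frobenius-norm version of the problem has been studied as Wasserstein distributionally robust regression. Affine predictors are optimal among all predictors for Wasserstein balls around a Gaussian or elliptical law [4,5]. For empirical data, the treatments known to us restrict the predictor, for example to linear functions [6,7], convex functions [8] or neural networks [9]. Unrestricted decision rules have been computed for the newsvendor loss [10] and for classification [11].

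We solve the unrestricted least-squares problem by a semidefinite program. We then show that the spectral norm used in [1,3] forces the solution to depend on few linear features, and we determine the resulting rate of estimation up to logarithmic factors. For linear models the spectral and Frobenius norms give the same estimator [2,12]. Over all predictors they behave very differently: the rate depends on the number of singular values above the uncertainty level in the first case, and on the full dimension in the second.

Several ingredients have precedents. The worst perturbation pools observations in pairs, as optimal signals do in the theory of information disclosure [13,14]. Kramkov and Sîrbu [15] developed the corresponding duality for a fixed indefinite quadratic form. The spectral norm of a displacement second-moment matrix was used as a transport cost by Paty and Cuturi [16]. Entropy bounds for convex functions are a standard route to rates in optimal transport [17]. The contributions here are the finite program in which the quadratic form is itself optimized, the bound on its rank, a covering theorem that gains one dimension over convexity, and the matching rates.

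## II. PROBLEM FORMULATION

Let $A\in\mathbb R^{m\times n}$ have rows $a_i^T$, and let $b=\mathrm{col}\{y_1,\dots,y_m\}$. Throughout, regressors and outputs satisfy $\|a\|\le1$ and $|y|\le1$. Here $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|z\|_\Lambda^2=z^T\Lambda z$, and $\lambda_k(\cdot)$ is the $k$-th largest eigenvalue, taken as zero for $k>n$.

A *predictor* is any Borel function $f:\mathbb R^n\to\mathbb R$. We write the bound of [3] as $\eta\sqrt m$, so that $\eta>0$ is the uncertainty level per sample. The worst-case cost of $f$ is

$$J(f)=\sup_{\|\delta A\|\le\eta\sqrt m}\ \frac1m\sum_{i=1}^m\big(f(a_i+\delta a_i)-y_i\big)^2. \tag{1}$$

To speak about unseen data, we need a version of (1) for an arbitrary law $P$ of $(a,y)$. A *perturbation* is a random vector $d$ defined jointly with $(a,y)$. It is *admissible* if $E\,dd^T\preceq\eta^2I$. Define

$$R_P(f)=\sup_{d\ \text{admissible}}E\big(f(a+d)-y\big)^2,\qquad R_P^*=\inf_fR_P(f). \tag{2}$$

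When $P$ is the empirical law of the data, (2) lets the adversary randomize $\delta A$ subject to $E\,\delta A^T\delta A\preceq m\eta^2I$. Hence $J\le R_P$. For $f(z)=x^Tz$ both costs equal

$$\big(\|Ax-b\|/\sqrt m+\eta\|x\|\big)^2,$$

which is the criterion of [1,3] after scaling and squaring. As in the linear case, an output uncertainty of root-mean-square size $\eta_b$ only adds $\eta_b$ to $\sqrt{R_P(f)}$, so we omit it. Clipping $f$ to $[-1,1]$ increases neither cost.

The restriction to linear models can be expensive. If $(a,y)$ equals $(-1,1)$, $(0,-1)$, $(1,1)$ with probabilities $\frac14,\frac12,\frac14$, every affine predictor has risk at least $1$. The predictor $2|z|-1$ has risk at most $4\eta^2$.

There is also a useful geometric description. For $g:\mathbb R^r\to[-1,1]$, put

$$s_g(u,y)=\sup_{u'\in\mathbb R^r}\big\{(g(u')-y)^2-\|u'-u\|^2\big\}. \tag{3}$$

Total least-squares charges a point its smallest squared Euclidean distance to a graph. Expression (3) charges its largest squared separation from the graph in the indefinite form $y^2-\|u\|^2$. For $f(z)=g(Wz)$ with $W\in\mathbb R^{r\times n}$, we have $(f(a+d)-y)^2\le s_g(Wa,y)+\|Wd\|^2$. Therefore

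$$R_P(f)\le E\,s_g(Wa,y)+\eta^2\|W\|_F^2. \tag{4}$$

## III. A SEMIDEFINITE SOLUTION

Let $P$ put mass $p_i>0$ on $(a_i,y_i)$, $i=1,\dots,m$, and let $\Sigma$ be the covariance of $a$. Consider

$$\begin{aligned}
v=\min_{\Lambda\succeq0,\ s\ge0}\quad&\eta^2\operatorname{tr}\Lambda+\sum_ip_is_i\\
\text{subject to}\quad&(y_i-y_j)^2\le\|a_i-a_j\|_\Lambda^2+(\sqrt{s_i}+\sqrt{s_j})^2\quad(i<j).
\end{aligned}\tag{5}$$

This is a semidefinite program: replace the last square by $s_i+s_j+2t_{ij}$ and require $\begin{bmatrix}s_i&t_{ij}\\t_{ij}&s_j\end{bmatrix}\succeq0$. The minimum is attained because the sublevel sets are compact. The feasible point $\Lambda=0$, $s_i=y_i^2$ shows that $v\le1$.

With each feasible pair $(\Lambda,s)$ we associate the predictor

$$f_{\Lambda,s}(z)=\min\Big\{1,\ \min_i\Big[y_i+\sqrt{s_i+\|z-a_i\|_\Lambda^2}\Big]\Big\}, \tag{6}$$

a variant of McShane's formula for Lipschitz extension.

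**Lemma 1.** *Let $(\Lambda,s)$ be feasible and let $\Lambda=W^TW$. Then $f_{\Lambda,s}(z)=g(Wz)$, where $g$ is 1-Lipschitz, takes values in $[-1,1]$, and satisfies $s_g(Wa_i,y_i)\le s_i$ for all $i$.*

**Proof:** Put $\rho_i(u)=(s_i+\|u-Wa_i\|^2)^{1/2}$ and $g=\min\{1,\min_i(y_i+\rho_i)\}$. Only the last assertion needs proof. The triangle inequality and (5) give

$$\rho_i(u)+\rho_j(u)\ge\big[(\sqrt{s_i}+\sqrt{s_j})^2+\|a_i-a_j\|_\Lambda^2\big]^{1/2}\ge|y_i-y_j|.$$

Thus $y_i-\rho_i\le g\le y_i+\rho_i$ everywhere, which is the assertion. ■

**Theorem 1.** *Let $P$ be finitely supported as above.*

1. *$R_P^*=v$, and (6) attains this value for every solution of (5).*
2. *Every feasible pair with objective at most $v+\varepsilon$ satisfies*
$$\lambda_k(\Lambda)\,\big(\eta^2-\lambda_k(\Sigma)\big)\le\varepsilon\qquad(1\le k\le n). \tag{7}$$
*In particular, the rank of every optimal $\Lambda$ is at most the number of eigenvalues of $\Sigma$ that are at least $\eta^2$.*

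**Proof:** By Lemma 1 and (4), $R_P(f_{\Lambda,s})$ is at most the objective of $(\Lambda,s)$. We construct an admissible perturbation that forces a loss of at least $v$ on every predictor.

Let $\Pi$ be the compact set of probability vectors on $\{1,\dots,m\}$ with at most two nonzero entries. For $s_i,s_j\ge0$,

$$(\sqrt{s_i}+\sqrt{s_j})^2=\inf_{0<\theta<1}\Big(\frac{s_i}{1-\theta}+\frac{s_j}{\theta}\Big).$$

Multiplying by $\theta(1-\theta)$ shows that the pairwise constraints, together with $s\ge0$, are equivalent to

$$\operatorname{Var}_\pi(y)\le\operatorname{tr}\big(\Lambda\operatorname{Cov}_\pi(a)\big)+\pi^Ts\qquad\text{for all }\pi\in\Pi. \tag{8}$$

Let $\mathcal K$ be the compact convex hull of the triples $(\pi,\operatorname{Cov}_\pi(a),\operatorname{Var}_\pi(y))$, $\pi\in\Pi$. For $(\bar\pi,\Gamma,V)\in\mathcal K$, $\Lambda\succeq0$ and $s\in\mathbb R^m$, set

$$\mathcal L=V+\operatorname{tr}\Lambda(\eta^2I-\Gamma)+(p-\bar\pi)^Ts.$$

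If $(\Lambda,s)$ is feasible, $\max_{\mathcal K}\mathcal L$ is at most its objective. Conversely, adding the same constant to all $s_i$ leaves $\mathcal L$ unchanged. The constant can be chosen so that (8) holds, with equality for some $\pi$, and then $\max_{\mathcal K}\mathcal L$ equals the objective. Hence $\inf_{\Lambda,s}\max_{\mathcal K}\mathcal L=v$.

Since $\mathcal L$ is affine in each group of variables and $\mathcal K$ is compact, the minimax theorem gives a point of $\mathcal K$ at which $\inf_{\Lambda,s}\mathcal L=v$. At that point

$$\bar\pi=p,\qquad\Gamma\preceq\eta^2I,\qquad V=v.$$

Write it as a finite mixture of the generating triples. Draw $\pi$ from the mixture, draw an index $i$ from $\pi$, and move $a_i$ to $E_\pi a$. The index has law $p$, and the perturbation has $E\,dd^T=\Gamma$, so it is admissible. Given $\pi$, the number $f(a+d)$ is constant. Every $f$ therefore loses at least $E\operatorname{Var}_\pi(y)=v$. This proves part 1.

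For part 2, the law of total covariance gives $\Gamma=E\operatorname{Cov}_\pi(a)\preceq\Sigma$. Averaging (8) over the mixture gives $v\le\operatorname{tr}\Lambda\Gamma+p^Ts$, and hence

$$\operatorname{tr}\Lambda(\eta^2I-\Gamma)\le\varepsilon.$$

Choose a unit vector $w$ in the span of the first $k$ eigenvectors of $\Lambda$ and orthogonal to the first $k-1$ eigenvectors of $\Sigma$. Then $\Lambda\succeq\lambda_k(\Lambda)ww^T$ and $w^T\Gamma w\le\lambda_k(\Sigma)$. Since $\eta^2I-\Gamma\succeq0$, (7) follows. ■

For an empirical law, $\Sigma\preceq A^TA/m$. The optimal predictor thus uses no more linear features than $A$ has singular values at or above the bound $\eta\sqrt m$. No rank constraint was imposed to obtain this.

**Remark.** The matrix $\Lambda$ takes over the role of the root $\hat\alpha$ of the secular equation in [3]. If the linear solution $\hat x$ and its residual are nonzero, then

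$$\Lambda=\Big(1+\frac{\hat\alpha}{m\eta^2}\Big)\hat x\hat x^T,\qquad s_i=\Big(1+\frac{m\eta^2}{\hat\alpha}\Big)(y_i-a_i^T\hat x)^2$$

is feasible for (5), and its objective is the linear min-max cost.

We next return to the hard bound (1). Put $\kappa_m=4(1+\sqrt{\ln m})/\sqrt m$.

**Lemma 2.** *If $\xi_1,\dots,\xi_m$ are independent, $\|\xi_i\|\le2$, and $S=\frac1m\sum_i\xi_i\xi_i^T$, then $\|S-ES\|\le\kappa_m$ with probability at least $1-1/m$.*

**Proof:** Independence gives $E\|S-ES\|_F\le4/\sqrt m$. Changing one $\xi_i$ changes $\|S-ES\|_F$ by at most $4\sqrt2/m$. By the bounded differences inequality [18], this norm exceeds its mean by more than $\tau$ with probability at most $e^{-m\tau^2/16}$. Take $\tau=4\sqrt{\ln m/m}$. ■

**Theorem 2.** *Let $\hat f$ be the predictor of Theorem 1 for $p_i=1/m$. Then*

$$J(\hat f)\le v\le\inf_fJ(f)+\frac{\kappa_m}{\eta^2}+\frac4m.$$

**Proof:** The first inequality follows from $J\le R_P$. Put $\theta=\kappa_m/\eta^2$. Since $v\le1$, we may assume $\theta<1$.

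Choose the $\delta a_i$ independently. With probability $\theta$, set $\delta a_i=0$. Otherwise draw it from the conditional law, given $i$, of the perturbation in Theorem 1. Then $\|\delta a_i\|\le2$ and $E\,\delta A^T\delta A/m\preceq(\eta^2-\kappa_m)I$. By Lemma 2, the hard bound holds with probability at least $1-1/m$.

For $f$ with values in $[-1,1]$, the expected average loss is at least $(1-\theta)v$ and at most $J(f)+4/m$. The result follows. ■

## IV. A FUNDAMENTAL COVERING PROPERTY

To pass from a sample to its underlying law, we must measure the size of the family (3). Up to a fixed quadratic term, $s_g$ is a convex function of $r+1$ variables. The classical approximation argument of Dudley [19] would use about $\varepsilon^{-(r+1)/2}$ affine pieces for accuracy $\varepsilon$. We save one dimension by packing line segments where that argument packs points. The proof uses Minty's device of adding a subgradient to its base point.

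Fix $r\ge1$ and $L>0$, and let $\Omega=\{u\in\mathbb R^r:\|u\|\le L\}\times[-1,1]$.

**Theorem 3.** *Let $g:\mathbb R^r\to[-1,1]$ be 1-Lipschitz and let $0<\varepsilon\le\frac12$. There are*

$$M\le C(r,L)\,\varepsilon^{-r/2}\log(1/\varepsilon)$$

*points $u_k$, with $\|u_k\|\le L+2$, such that on $\Omega$*

$$0\le s_g(u,y)-\max_{k\le M}\big\{(g(u_k)-y)^2-\|u_k-u\|^2\big\}\le\varepsilon. \tag{9}$$

**Proof:** Let $H=\operatorname{diag}(I_r,-1)$ and $q(z)=-z^THz$ for $z=(u,y)$. If $G$ is the graph of $g$, then $s_g(z)=\max_{x\in G}q(z-x)$. For $z\in\Omega$ the maximum is attained, and a maximizer has $\|u'-u\|\le2$. Indeed, $u'=u$ gives a nonnegative value, while $(g(u')-y)^2\le4$. The Lipschitz condition says that

$$q(x-x')\le0\qquad(x,x'\in G). \tag{10}$$

Choose points $z_1,z_2,\dots\in\Omega$, with maximizers $x_k=(u_k,g(u_k))$, for as long as it is possible to have

$$q(z_k-x_k)>q(z_k-x_j)+\varepsilon\qquad\text{for all }j<k.$$

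If the process stops, (9) holds. It remains to bound the number of points chosen.

The function $e_{kj}(z)=q(z-x_k)-q(z-x_j)$ is affine, with gradient $2H(x_k-x_j)$. It is nonnegative at $x_k$ by (10), and at $z_k$ because $x_k$ is a maximizer. If $j<k$, it exceeds $\varepsilon$ at $z_k$.

Let $I_k$ be the segment from $(x_k+z_k)/2$ to $z_k$. For $j<k$, $z\in I_k$ and $z'\in I_j$, we obtain $e_{kj}(z)>\varepsilon/2$ and $e_{kj}(z')=-e_{jk}(z')\le0$. Consequently,

$$\|(z+Hx_k)-(z'+Hx_j)\|^2\ge4(z-z')^TH(x_k-x_j)=2\big[e_{kj}(z)-e_{kj}(z')\big]>\varepsilon.$$

Put $h=\sqrt\varepsilon$. The $h/2$-neighborhoods $T_k$ of the translated segments $I_k+Hx_k$ are therefore disjoint.

Let $\ell_k=\|z_k-x_k\|<3$. The tube $T_k$ has volume at least $c_rh^r(\ell_k+h)$, where $c_r>0$ depends only on $r$. It lies within distance $\ell_k+h$ of the point

$$x_k+Hx_k=(2u_k,0),$$

whose last coordinate is zero whatever $g$ may be.

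Consider the indices with $\rho\le\ell_k+h<2\rho$. Their tubes have volume at least $c_rh^r\rho$, and they all lie in the slab $\{\|u\|\le2L+8,\ |y|\le2\rho\}$. The volume of the slab is proportional to $\rho$, so there are at most $C(r,L)h^{-r}$ such indices. Finally, $O(\log(1/\varepsilon))$ dyadic values of $\rho$ cover the range $[h,4]$. ■

Rounding the points $x_k$ to a grid of mesh proportional to $\varepsilon$ changes the maximum in (9) by at most $\varepsilon$. Each rounded point has at most $(C/\varepsilon)^{r+1}$ possible values. The covering numbers of the family $\{s_g\}$, in the uniform norm on $\Omega$, therefore satisfy

$$\log N(\varepsilon)\le C(r,L)\,\varepsilon^{-r/2}\log^2(8/\varepsilon),\qquad0<\varepsilon\le4. \tag{11}$$

Since the maximizers stay in a bounded set, the functions $s_g$ are also Lipschitz on $\Omega$, with a constant that depends only on $L$.

## V. SAMPLED AND RECURSIVE MIN-MAX ESTIMATION

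For $r\ge1$, let $\mathcal P_r$ be the set of laws on $\{\|a\|\le1,\ |y|\le1\}$ with $\lambda_{r+1}(\operatorname{Cov}a)\le\eta^2$. Put

$$\beta_r=\min(1/2,\ 2/r).$$

Nothing is assumed about how $y$ depends on $a$. The following algorithm is not told $r$.

**Nonlinear Min-Max Algorithm.** *Given $m\ge2$ samples and $\eta$:*

1. *Form (5) with $p_i=1/m$ and with $\eta^2$ replaced by $\eta_m^2=\eta^2+2\kappa_m$. Find a feasible pair whose objective is within $m^{-2}$ of the optimal value $v_m$.*
2. *Set to zero the eigenvalues of $\Lambda$ that are below $1/m$, and add $1/m$ to each $s_i$.*
3. *Return the predictor $\hat f$ given by (6).*

Step 2 preserves feasibility. It lowers $\|a_i-a_j\|_\Lambda^2$ by at most $4/m$ and raises $(\sqrt{s_i}+\sqrt{s_j})^2$ by at least $4/m$. The final objective is at most $v_m+2/m\le2$.

**Theorem 4.** *For every dimension $n$ and every $P\in\mathcal P_r$, the algorithm applied to $m\ge2$ independent samples from $P$ satisfies*

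$$E\,R_P(\hat f)-R_P^*\le C(r,\eta)\,m^{-\beta_r}\log^2m. \tag{12}$$

**Proof:** We compare $v_m$ with $R_P^*$, bound the rank, and then apply (11).

*Step 1.* We claim that

$$E\,v_m\le R_P^*+2\kappa_m/\eta^2. \tag{13}$$

The argument is a matrix form of the usual transport duality [20]. Fix $f$ with values in $[-1,1]$. For $B\succeq0$, let $\varphi(B)$ be the supremum of its expected loss over perturbations with $E\,dd^T\preceq B$. This function is bounded and nondecreasing, and it is concave because perturbations can be mixed. It therefore has a supergradient $\Lambda\succeq0$ at the interior point $\eta^2I$. For every bounded perturbation,

$$E\big[(f(a+d)-y)^2-\|d\|_\Lambda^2\big]\le R_P(f)-\eta^2\operatorname{tr}\Lambda.$$

Put $s(a,y)=\sup_z\{(f(z)-y)^2-\|z-a\|_\Lambda^2\}\ge0$. The supremum is unchanged when $(z,f(z))$ is restricted to a countable dense subset of the graph of $f$. Move $a$ to the best of the first $k$ points of this subset and let $k\to\infty$. Monotone convergence gives

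$$\eta^2\operatorname{tr}\Lambda+E\,s(a,y)\le R_P(f).$$

For every sample, $\Lambda$ and $s_i=s(a_i,y_i)$ satisfy (8), as the choice $z=E_\pi a$ shows. Hence $E\,v_m\le(\eta_m^2/\eta^2)R_P(f)$. Taking the infimum over $f$ and using $R_P^*\le1$ proves (13).

*Step 2.* The sample covariance satisfies $\hat\Sigma\preceq\frac1m\sum_i(a_i-Ea)(a_i-Ea)^T$. By Lemma 2, the event

$$\mathcal E=\{\lambda_{r+1}(\hat\Sigma)\le\eta^2+\kappa_m\}$$

has probability at least $1-1/m$. On $\mathcal E$, inequality (7) at level $\eta_m$ shows that the matrix first computed by the algorithm has $\lambda_{r+1}(\Lambda)\le m^{-2}/\kappa_m<1/m$. The final $\Lambda$ therefore has rank at most $r$. Write it as $W^TW$, with $W\in\mathbb R^{r\times n}$ and $\|W\|_F\le L=2/\eta$.

Let $\mathcal F$ consist of the functions $(a,y)\mapsto s_g(Wa,y)$, over all such $W$ and all 1-Lipschitz $g:\mathbb R^r\to[-1,1]$. They take values in $[0,4]$. Let $Z$ be the supremum over $\mathcal F$ of the absolute difference between the sample mean and the mean under $P$.

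On $\mathcal E$, Lemma 1 and (4) give $R_P(\hat f)\le v_m+2/m+Z$. Outside $\mathcal E$ we have $R_P(\hat f)\le4$. Together with (13), this gives

$$E\,R_P(\hat f)-R_P^*\le2\kappa_m/\eta^2+6/m+E\,Z. \tag{14}$$

*Step 3.* We use two standard facts [18], in which $C_0$ is an absolute constant.

- Sudakov's inequality: the Euclidean covering numbers of $T\subset\mathbb R^m$ satisfy $\varepsilon\sqrt{\log N(\varepsilon)}\le C_0E\sup_{t\in T}\zeta^Tt$, where $\zeta$ is standard Gaussian.
- The chaining bound: if $N_{\mathcal F}(\varepsilon)$ bounds the covering numbers of $\mathcal F$ in every empirical $L^2$ norm, then for $0<\delta<1$,
$$E\,Z\le C_0\Big(\delta+m^{-1/2}\int_\delta^4\sqrt{\log 2N_{\mathcal F}(\varepsilon)}\,d\varepsilon\Big).$$

For $T=\{Aw/\sqrt m:\|w\|\le L\}$, the Gaussian supremum has mean at most $L$, since $\|A\|_F\le\sqrt m$. Treating the $r$ rows of $W$ separately, we can thus cover the maps $a\mapsto Wa$ in empirical $L^2$ by $\exp(C/\varepsilon^2)$ members of their own class. Here and below $C$ depends only on $r$ and $\eta$.

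Combine this cover with (11), using the Lipschitz property of $s_g$. With $k=\max(r,4)$, we get

$$\log N_{\mathcal F}(\varepsilon)\le C\varepsilon^{-k/2}\log^2(8/\varepsilon).$$

For $\delta=m^{-2/k}=m^{-\beta_r}$, the chaining bound becomes

$$E\,Z\le C\delta+Cm^{-1/2}\delta^{1-k/4}\int_\delta^4\frac{\log(8/\varepsilon)}{\varepsilon}\,d\varepsilon\le Cm^{-\beta_r}\log^2m.$$

Substitution in (14) proves (12). ■

The constant supplied by this proof grows exponentially with $r$, but it does not involve $n$. Moreover $\operatorname{tr}\operatorname{Cov}a\le1$, so for $\eta\le1$ *every* law belongs to $\mathcal P_r$ with $r=\lfloor\eta^{-2}\rfloor$. The bound on the uncertainty alone therefore guarantees a polynomial rate in every dimension.

**Corollary.** *For every $P\in\mathcal P_r$, the infimum in (2) is attained by a predictor $g(Wz)$, with $g$ 1-Lipschitz and $W\in\mathbb R^{r\times n}$.*

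**Proof:** By (12), there are outcomes in $\mathcal E$ whose predictors $g_m(W_mz)$ have risk tending to $R_P^*$. Along a subsequence, $W_m$ converges, and $g_m$ converges locally uniformly by the Arzelà–Ascoli theorem. Dominated convergence shows that the limiting predictor loses at most $R_P^*$ under each admissible perturbation. ■

We now turn to the recursive setting of [3]. Pairs $(a_t,y_t)$ arrive one at a time, and $\|\delta A_t\|\le\eta\sqrt t$. Let $P_t$ be the empirical law of the first $t$ pairs, and let $J_t$ be their cost (1).

Keep $m\ge2$ registers. At time $t$, overwrite each register independently, with probability $1/t$, by the new pair. This is reservoir sampling. Let $\hat f_t$ be the output of the algorithm on the registers, recomputed only when a register changes.

**Theorem 5.** *Fix the data sequence in advance. At every time $t$ at which $A_t$ has at most $r$ singular values above $\eta\sqrt t$,*

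$$E\,J_t(\hat f_t)\le\inf_fJ_t(f)+C(r,\eta)\,m^{-\beta_r}\log^2m+\frac{\kappa_t}{\eta^2}+\frac4t.$$

*The expected number of programs solved up to time $t$ is at most $m(1+\ln t)$.*

**Proof:** By induction on $t$, the registers are independent samples from $P_t$. The hypothesis gives $P_t\in\mathcal P_r$. Use $J_t\le R_{P_t}$ and Theorem 4, and then bound $R_{P_t}^*$ by Theorem 2. The expected number of overwrites is $m\sum_{j\le t}1/j$. ■

## VI. EXAMPLES AND LOWER BOUNDS

Two families of examples show that the exponent in (12) cannot be improved.

**Theorem 6.** *Assume $1\le r\le n$ and $8r\eta^2\le1$. Every estimator $\tilde f$ based on $m$ independent samples satisfies*

$$\sup_{P\in\mathcal P_r}\big[E\,R_P(\tilde f)-R_P^*\big]\ge\max\Big\{\frac{m^{-2/r}}{64r},\ \frac{m^{-1/2}}{512}\Big\}.$$

**Proof:** All laws below have regressors in the span of the first $r$ coordinate vectors, so they belong to $\mathcal P_r$.

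*First family.* Put $\gamma=\eta\sqrt{8r}\le1$, $K=\lceil m^{1/r}\rceil$ and $h=1/(K\sqrt r)$. Attach a bit $\omega_a$ to each point $a$ of the grid $\mathcal G=\{-h,-2h,\dots,-Kh\}^r$. Let $P_\omega$ assign

- mass $1/4$ to $(0,-1)$;
- mass $1/(4r)$ to each $(\gamma e_j,1)$, $j\le r$;
- mass $1/(2K^r)$ to each $(a,-1+h\omega_a)$, $a\in\mathcal G$.

Take $s=0$ and $\Lambda=(4/\gamma^2)\operatorname{diag}(I_r,0)$. This pair is feasible for (5). The points $\gamma e_j$ have equal outputs and are at distance at least $\gamma$ from all remaining points. Any two remaining points are at least $h$ apart, and their outputs differ by at most $h$. Hence $R_{P_\omega}^*\le4r\eta^2/\gamma^2=\frac12$.

Now move $\gamma e_j$, together with a share $1/r$ of the mass at the origin, to $\gamma e_j/2$. Leave the grid in place. This perturbation has $E\,dd^T=\eta^2\operatorname{diag}(I_r,0)$, and every predictor loses at least $\frac12$ on the moved mass. Therefore

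$$R_{P_\omega}(f)-R_{P_\omega}^*\ge\frac1{2K^r}\sum_{a\in\mathcal G}\big(f(a)+1-h\omega_a\big)^2. \tag{15}$$

Draw the bits independently and uniformly. A given grid point is absent from the sample with probability at least $1-m/(2K^r)\ge\frac12$. In that event its squared error has conditional mean at least $h^2/4$. The mean excess risk is thus at least $h^2/16\ge m^{-2/r}/(64r)$.

*Second family.* Put $\gamma=4\eta/\sqrt3\le1$ and $\delta=1/(8\sqrt m)$. Under $P_\pm$, let $(a,y)$ equal $(\gamma e_1,1)$ with probability $\frac14\pm\delta$, and $(0,-1)$ otherwise. The variances of $y$ satisfy

$$\tfrac34+\delta\le V_+\le1,\qquad V_-\le\tfrac34-2\delta.$$

The interpolating affine predictor gives $R_{P_+}^*\le\frac34$, and the best constant gives $R_{P_-}^*\le V_-$.

Measure squared displacements along $e_1$ in units of $\gamma^2/4$, so that the budget is $\frac34$. Moving $a$ to its mean costs $V_\pm$ and forces a loss of at least $V_\pm$. Moving it to the other support point costs $4$. Call $f$ *accurate* if it errs by less than $\frac12$ at both support points.

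If $f$ is not accurate, then under $P_+$ move to the mean with probability $3/(4V_+)$, and stay otherwise. Both points have mass at least $\frac14$, so the excess risk is at least $\big(1-3/(4V_+)\big)/16\ge\delta/16$.

If $f$ is accurate, then under $P_-$ move to the other point with probability $\theta=(\frac34-V_-)/(4-V_-)\ge\delta/2$, and to the mean otherwise. The excess risk is at least $\theta(\frac94-V_-)\ge\delta/16$.

The relative entropy of $P_-$ with respect to $P_+$ is at most $64\delta^2/3=1/(3m)$. By Pinsker's inequality, the two laws of the sample are within $\frac12$ in total variation. The two expected excess risks therefore sum to at least $\delta/32$, and one of them is at least $\delta/64$. ■

Finally, suppose that admissibility is redefined as $E\|d\|^2\le\eta^2$. This is the Frobenius, or quadratic Wasserstein, bound on the regressors.

**Theorem 7.** *Under the Frobenius bound, part 1 of Theorem 1 holds with $\Lambda=\lambda I$ and objective $\eta^2\lambda+\sum_ip_is_i$. If $8\eta^2\le1$, then for every $r\ge1$ and $m\ge2$ the minimax expected excess risk over $\mathcal P_r$ lies between*

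$$c(n,\eta)\,m^{-\beta_n}\quad\text{and}\quad C(n,\eta)\,m^{-\beta_n}\log^2m,$$

*where $c(n,\eta)>0$.*

**Proof:** For $W=\sqrt\lambda\,I$, inequality (4) holds with last term $\eta^2\lambda$. In the proof of Theorem 1, replace $\operatorname{tr}\Lambda(\eta^2I-\Gamma)$ by $\lambda(\eta^2-\operatorname{tr}\Gamma)$. The minimax theorem then gives $\operatorname{tr}\Gamma\le\eta^2$, and the first assertion follows as before.

For the upper bound, solve this program on the sample at level $\eta$. Step 1 of Theorem 4, with a scalar budget in place of $B$, gives $E\,v_m\le R_P^*$. Lemma 1 gives $R_P(\hat f)\le v_m+Z$, and Step 3 bounds $E\,Z$ with $r=n$ and $L=\sqrt n/\eta$.

For the lower bound, the second family of Theorem 6 applies unchanged. In the first family, use the single point $\gamma e_1$, with mass $\frac14$ and $\gamma=\eta\sqrt8$. Use an $n$-dimensional grid with $K=\lceil m^{1/n}\rceil$ and $h=\eta/(K\sqrt n)$. For unit $w\perp e_1$ we have $|w^Ta|\le\eta$, so these laws belong to $\mathcal P_1$.

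The pair $\lambda=4/\gamma^2$, $s=0$ is feasible with objective $\frac12$. Moving both the origin and $\gamma e_1$ to $\gamma e_1/2$ has $E\|d\|^2=\eta^2$. Hence (15) holds with $K^n$ in place of $K^r$, and the mean excess risk is at least $h^2/16\ge\eta^2m^{-2/n}/(64n)$. ■

Thus, for $8\eta^2\le1$ and $n>4$, the optimal rate on the same class $\mathcal P_1$ is $m^{-1/2}$ under the spectral bound and $m^{-2/n}$ under the Frobenius bound, up to logarithmic factors.
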